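# A Square Law for the Overage Probability of Non-Preemptive Status Update Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overage probability of a status update system is the fraction of time during which the age of information exceeds a threshold. Zou, Zhang, Wei and Subramaniam computed it for the M/GI/1/1 and M/GI/1/2\* queues. We determine the most that another policy can gain over these queues. We assume Poisson arrivals and iid service times with finite mean that are not known in advance. A policy may store, reorder, delay and drop packets. It may not preempt, and it must deliver at least as large a fraction of the packets as M/GI/1/1. We prove that if M/GI/1/1 has overage probability $p$, then every such policy has overage probability at least $p^2$, for every service distribution, arrival rate and threshold. As $p\to0$, the best bound valid for all instances is $(2+o(1))p^2\ln^{3/2}(1/p)$. If $p$ is instead the overage probability of M/GI/1/2\*, it is $(1-e^{-1}+o(1))p^2\ln^2(1/p)$. A policy with one buffer place attains each bound for a suitable service distribution. We also obtain a square law for the average overage and a trade-off with the stale update probability.

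## I. Introduction

Many monitoring and control applications need the information at a receiver to be younger than a deadline. The Age of Information (AoI) [2] measures how old this information is. In [1], Zou, Zhang, Wei and Subramaniam study three metrics for an age threshold $H$: the overage probability $P_o$, the average overage $\mathbb E[\Delta^o]$ and the stale update probability $P_s$. They evaluate these metrics for the M/GI/1/1, M/GI/1/2\* and M/M/1 queues, and leave open the design of disciplines that minimize them. We ask how far the overage of their two finite-buffer queues can be reduced without dropping more updates than M/GI/1/1 does.

These two queues were studied in [3], and their age distributions are derived in [4]–[6]. In [6], the authors call for the study of policies whose rejections depend on the observed history. Packet deadlines [7] and deliberate waiting [8], [9] are known to reduce the average age. The closest optimality results are those of Bedewy, Sun and Shroff. In [10], they show that non-preemptive newest-first service is within an additive constant of the optimal average age for new-better-than-used service times. In [11], they show that it is stochastically optimal among non-preemptive work-conserving policies, which neither hold packets back nor discard them at will. Trade-offs between average age and delay are studied in [12]. More recently, [13] optimizes the buffer size of a first-come-first-served queue for a given threshold, and [14] optimizes tail risk when sampling and preemption are controlled. To our knowledge, the largest possible gain in overage probability from dropping and waiting has not been determined.

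The answer comes from a simple observation. When a service ends, the server has two chances to find a fresh packet: the last arrival before that moment and the first arrival after it. M/GI/1/2\* relies on the former and M/GI/1/1 on the latter. A policy that uses both fails only if both are far away, which can square the failure probability. We prove that nothing better is possible.

Call a non-preemptive policy *admissible* if it delivers at least as large a fraction of the packets as M/GI/1/1. For Poisson arrivals and iid service times with finite mean, not known in advance, our contributions are:

- (a) The bound $P_o\ge p^2$ for every admissible policy, where $p$ is the overage probability of M/GI/1/1 (Theorem 1). Versions for the average overage and for policies that drop more packets follow (Corollaries 1 and 2).
- (b) Stronger lower bounds for small overage probabilities, relative to each of the two queues and uniform over all instances (Theorems 2 and 3).
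- (c) A policy that attains the bounds in (b), including their constants, for two-point and for constant service times, respectively (Theorem 4).

## II. System Model

Packets arrive at a single server as a Poisson process of rate $\lambda$. We measure time in units of $1/\lambda$, so that $\lambda=1$. The $i$th service lasts $S_i$. The $S_i$ are iid and independent of the arrivals, with cdf $F$, tail $\bar F=1-F$ and mean $\rho<\infty$. Atoms are allowed, including at zero. Throughout, $S,S',X$ are independent, $S$ and $S'$ have law $F$, and $X$ is exponential with mean 1. We write $a\wedge b=\min(a,b)$.

A *policy* decides when to start each service and which packet to serve. It may use $F$, $H$, the observed past and an independent random seed. It has unlimited storage, and it may idle and drop packets. It serves each packet at most once, never interrupts a service, and does not see service times in advance. The age $\Delta(t)$ is the time since the arrival of the newest delivered packet. The system starts empty with $\Delta(0)=0$.

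### A. Metrics

Let $N(T)$ be the number of services started by time $T$. Following [1], the overage probability, average overage and delivery probability are

$$
\begin{aligned}
P_o=P_o(H)&=\liminf_{T\to\infty}\frac1T\int_0^T\Pr\{\Delta(t)>H\}\,dt,\\
\mathbb E[\Delta^o]&=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E(\Delta(t)-H)^+dt,\qquad
p_d=\liminf_{T\to\infty}\frac{\mathbb E N(T)}{T}.
\end{aligned}\tag{1}
$$

A packet is stale if it is dropped or its system time exceeds $H$. Thus $1-P_s$ is defined like $p_d$, counting only deliveries with system time at most $H$. The specific queues analyzed below are regenerative, so for them the limits exist.

M/GI/1/1 drops every packet that finds the server busy. M/GI/1/2\* keeps the newest such packet and serves it next. We mark their metrics by superscripts $(1)$ and $(2)$, and denote their delivery probabilities by $r$ and $r_2$. From [1],

$$
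r=\frac1{1+\rho},\qquad r_2=\frac1{\rho+\mathbb E e^{-S}},\qquad 1-P_s^{(1)}=rF(H).\tag{2}
$$

A policy is *admissible* if $p_d\ge r$. Each of the following conditions is sufficient.

1. Every arrival that finds the server idle triggers a service. Idle periods then have mean at most 1, so $T\le 1+(1+\rho)\mathbb EN(T)$. This covers all three queues of [1], with any buffer size, service order or deadline on waiting.
2. $P_s\le P_s^{(1)}<1$. This suffices because a packet that is not stale has service time at most $H$, so every policy satisfies

$$
1-P_s\le p_dF(H).\tag{3}
$$

### B. The Age Seen by the Server

Let service $i$ occupy $[t_i,d_i)$, and put $t_0=0$. Let $A(t)$ be the last arrival time at or before $t$, or 0 if there is none. Define $U(t)=t-A(t_{N(t)})$. This is the age of the newest packet that had arrived when the latest service began. It is a variant of the age of served information of [15]. Let

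$$
G(u)=\liminf_{T\to\infty}\frac1T\int_0^T\Pr\{U(t)>u\}\,dt .
$$

The function $G$ is non-increasing and equals 1 for $u\le0$. The next lemma uses the standard forward view of age; see, e.g., [5], [13].

**Lemma 1.** *Every policy satisfies $P_o\ge\mathbb E\,G(H-S)$. Equality holds for a regenerative policy that always serves the newest packet to have arrived.*

*Proof.* Fix $t>0$. Let $J$ be the first index with $A(t_J)>t$, and put $V(t)=t_J-t$, with $V(t)=\infty$ if there is no such index. For $u\ge0$, the events $\{V(t)>u\}$ and $\{U(t+u)>u\}$ agree almost surely. No packet that arrives after $t$ is delivered before $t+V(t)+S_J$. Hence $V(t)+S_J>H$ implies $\Delta(t+H)>H$ almost surely. The converse holds if service $J$ carries the newest packet. Since $J$ and $t_J$ are determined before $S_J$ is observed, $S_J$ has law $F$ and is independent of $V(t)$. Average over $t$ and apply Fatou's lemma, or dominated convergence for the equality. ∎

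Put $f(u)=\mathbb E(S-u)^+$ and $m(u)=\Pr\{X+S>u\}$. For $u\ge0$,

$$
m(u)=\mathbb E\,e^{(S\wedge u)-u}=e^{-u}+\int_0^ue^{-x}\bar F(u-x)\,dx .\tag{4}
$$

In M/GI/1/1, the stationary residual service time $R$ has mass $r$ at zero and density $r\bar F$, and $V$ has the law of $R+X$. The stationary age therefore has the law of $R+X+S$, and the function $G$ of this queue is

$$
G_1(u)=r\big(f(u)+m(u)\big),\qquad u\ge0.\tag{5}
$$

### C. The Cost of Serving or Waiting

Fix $u>0$. Let $\mathcal F_i$ and $\mathcal H_i$ be the histories, including the seed, at the start and at the end of service $i$. Define

$$
W_i=t_i-A(t_i),\qquad Y_i=d_i-A(d_i),\qquad z_i=(u-W_i-S_i)^+ .
$$

Thus $z_i$ is how long the server can idle after $d_i$ before $U$ exceeds $u$. Let $\tau_i\in[0,\infty]$ be how long the policy would idle after $d_i$ if no packet arrived. It is determined by $\mathcal H_i$. Finally, let

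$$
b(y)=\int_{(u-y)^+}^u\bar F(x)\,dx,\qquad C_i=e^{-(z_i\wedge\tau_i)}\min\{1,\,b(Y_i+\tau_i)\}.
$$

**Lemma 2.** *Every policy satisfies*

$$
G(u)\ge e^{-u}+(1-e^{-u})\,p_df(u),\tag{6}
$$

$$
G(u)\ge\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{i\le N(T)}\big(f(u)+C_i\big).\tag{7}
$$

*Proof.* Let $X_i$ be the time from $d_i$ to the next arrival. We have $\{i\le N(T)\}\in\mathcal F_i$ and $\mathbb EN(T)\le T$. Hence, for every $c$,

$$
\mathbb E\max_{i\le N(T)}(S_i+X_i)\le c+T\,\mathbb E(S+X-c)^+ .
$$

The left side is therefore $o(T)$, and time counted beyond $T$ below can be ignored.

We have $V(t)>u$ if nothing arrives in $(t,t+u]$, or if the service in progress at $t$ lasts beyond $t+u$. These events are independent. Service $i$ produces the second one on a set of times $t$ of length $(S_i-u)^+$. This gives (6).

Given $\mathcal F_i$, the expected time with $U>u$ during service $i$ is $f((u-W_i)^+)=f(u)+b(W_i)$. The following idle period contains at least $(X_i\wedge\tau_i-z_i)^+$ such time. Moreover, $W_{i+1}=Y_i+\tau_i$ when $X_i>\tau_i$. Charge the term $b(W_{i+1})$ to index $i$, which changes the total by at most $\rho$. Given $\mathcal H_i$, the idle time and this charge have expected sum at least

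$$
(e^{-z_i}-e^{-\tau_i})^++e^{-\tau_i}b(Y_i+\tau_i)\ \ge\ C_i .
$$

This gives (7). ∎

We record two further facts. Given $\mathcal F_i$ and $S_i$, the arrivals during service $i$ are Poisson. So $Y_i$ has density $e^{-y}$ on $[0,S_i)$ and equals $W_i+S_i$ otherwise. In particular, we may assume

$$
Y_i\ge X\wedge(W_i+S_i),\quad\text{with $X$ independent of }\mathcal F_i\text{ and }S_i.\tag{8}
$$

Also, for $0\le s\le u$,

$$
\mathbb E\,b(X\wedge s)=\int_0^se^{-x}\bar F(u-x)\,dx=\mathbb E\big(e^{(S'\wedge u)-u}-e^{-s}\big)^+ .\tag{9}
$$

## III. M/GI/1/1 Queue

### A. Overage Probability

**Theorem 1.** *For every service distribution, threshold and policy, with $\kappa=\min\{1,p_d/r\}$,*

$$
G(u)\ge\kappa\,G_1(u)^2\ \text{ for all }u,\qquad P_o\ge\kappa\,\big(P_o^{(1)}\big)^2.\tag{10}
$$

For an admissible policy $\kappa=1$. No such policy therefore beats, at any threshold, a receiver fed by two independent copies of the M/GI/1/1 system.

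*Proof.* The second inequality follows from the first by Lemma 1 and Jensen's inequality. The first is trivial for $u\le0$, so fix $u>0$. Put

$$
\sigma=\mathbb E[S\wedge u],\qquad Z=e^{(S\wedge u)+(S'\wedge u)-u}.
$$

Then $\mathbb EZ=m(u)^2e^u$ by (4). Since $b\le\sigma$, we have $\min\{1,b\}\ge b/\max\{1,\sigma\}$. Also $z_i\le u-(S_i\wedge u)$. Hence (8) and (9) give

$$
\mathbb E[C_i\mid\mathcal F_i]\ge g:=\frac{e^{-u}\,\mathbb E(Z-1)^+}{\max\{1,\sigma\}} .
$$

By (7), $G(u)\ge p_d(f(u)+g)$. This bound and (6) are affine in $p_d$ with nonnegative coefficients. Each is thus at least $\kappa$ times its value at $p_d=r$. Put $\omega=rf(u)$ and $\xi=m(u)/(1+\sigma)$. Since $1-\omega=r(1+\sigma)$,

$$
G(u)\ge\kappa\Big(\omega+(1-\omega)\max\Big\{e^{-u},\frac g{1+\sigma}\Big\}\Big),\qquad G_1(u)=\omega+(1-\omega)\xi .
$$

By convexity of the square, it suffices to show that the maximum is at least $\xi^2$.

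Suppose that $e^{-u}<\xi^2$, that is, $\mathbb EZ>(1+\sigma)^2$. Since $(Z-1)^+=Z-(Z\wedge1)$, the inequality $g/(1+\sigma)\ge\xi^2$ is equivalent to $\mathbb E[Z\wedge1]\le(1\wedge\sigma)\,\mathbb EZ/(1+\sigma)$. It is therefore enough to prove

$$
\mathbb E[Z\wedge 1]\le 1\wedge\sigma.\tag{11}
$$

This is trivial if $\sigma\ge1$, so let $\sigma<1$. Put $\gamma(u)=(e^{u/2}-e^{-u/2})/u$. Bounding $e^{s-u/2}$ by its chord on $[0,u]$ gives

$$
1+\sigma<\sqrt{\mathbb EZ}\le e^{-u/2}+\sigma\gamma(u),\qquad\text{so}\qquad \sigma(\gamma(u)-1)>1-e^{-u/2}.
$$

As $\sigma<1$, it follows that $\gamma(u)-2+e^{-u/2}>0$. This function of $u$ is convex, tends to 0 at $u=0$, and is negative at $u=4$. Hence $u>4$, and then $\sigma>(1-e^{-u/2})/\gamma(u)>2e^{-u}$. A second chord bound gives

$$
Z\wedge1\le e^{-u}+\frac{(S\wedge u)+(S'\wedge u)}u .
$$

So $\mathbb E[Z\wedge1]\le e^{-u}+2\sigma/u\le\sigma$, which proves (11). ∎

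Theorem 1 looks at one decision at a time. The sharp bound requires two consecutive decisions. Let $\mathcal E=\{X+S+S'>H\}$. An admissible policy has $G(u)\ge rf(u)$ for $u\ge0$, so (5) and Lemma 1 give

$$
r\Pr\{\mathcal E\}\le P_o^{(1)}\le r\Pr\{\mathcal E\}+P_o .\tag{12}
$$

Write $\theta(q)=1-e^{-1/q}$. The following estimate is proved in the Appendix.

**Lemma 3.** *Consider a sequence of service distributions, thresholds and admissible policies along which $p=P_o^{(1)}\to0$ and $P_o\le3p^2L^2$, where $L=\ln(1/p)$. There are numbers $D\ge0$ and $q\in(0,1]$, depending on the instance, such that $h:=H-2D\sim L$, $\rho\ge(1-o(1))qL$, and*

$$
r\Pr\{\mathcal E,\ \max(S,S')>D\}\le2L^{-2}\sqrt{P_o},\tag{13}
$$

$$
P_o\ge(1-o(1))\frac{\Lambda^2}{(2+\rho)\,q}\Big(\min\Big\{\frac1q,\frac L2\Big\}+q\,\theta(q)L\Big),\tag{14}
$$

*where $\Lambda=\Pr\{\mathcal E,\ \max(S,S')\le D\}$.*

**Theorem 2.** *As $p=P_o^{(1)}\to0$, uniformly over service distributions, thresholds and admissible policies,*

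$$
P_o\ge(2-o(1))\,p^2\ln^{3/2}(1/p).
$$

*Proof.* It suffices to consider sequences as in Lemma 3. By (12) and (13), $\Lambda\sim(1+\rho)p$. Since $(1+\rho)^2/(2+\rho)\ge\rho\ge(1-o(1))qL$, the fraction in (14) is at least $(1-o(1))p^2L$. If $1/q\ge L/2$, the last factor in (14) is at least $L/2$. Otherwise, since $\theta(q)\ge1/(1+q)$, it is at least

$$
\Big(1+\frac1q\Big)+\frac{L}{1+1/q}-1\ \ge\ 2\sqrt L-1 .\qquad∎
$$

### B. Average Overage

**Corollary 1.** *Let $a_1$ be the average overage of M/GI/1/1 and $a$ that of an admissible policy, both in units of $1/\lambda$. Then $a_1\le a+\sqrt{2a}$. Moreover, $a\ge(1-o(1))\,a_1^2\ln^{3/2}(1/a_1)$ uniformly as $a_1\to0$.*

*Proof.* Let $p=P_o^{(1)}(H)$. The age in M/GI/1/1 has the law of $R+X+S$ and $X$ is memoryless, so

$$
a_1=\mathbb E(R+S-H)^++p,\qquad pe^{-x}\le P_o^{(1)}(H+x)\le p\quad(x\ge0).
$$

By Fatou's lemma, $a\ge\int_0^\infty P_o(H+x)\,dx$. Lemma 1 and $G(u)\ge\Pr\{R>u\}$ give $a\ge\mathbb E(R+S-H)^+$, and Theorem 1 gives $a\ge p^2/2$. This proves the first claim.

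For the second claim we may assume $a\le a_1^{3/2}$, so that $p\sim a_1$. Theorem 2 gives $P_o(H+x)\ge(2-o(1))p^2e^{-2x}\ln^{3/2}(1/p)$ uniformly in $x\ge0$. Integrate over $x$. ∎

### C. Stale Update Probability

Combining (2), (3) and (10) gives a bound that does not require admissibility.

**Corollary 2.** *If $F(H)>0$, every policy satisfies*

$$
P_o\ \ge\ \min\Big\{1,\ \frac{1-P_s}{1-P_s^{(1)}}\Big\}\,\big(P_o^{(1)}\big)^2 .
$$

The first factor cannot be removed. Let $S=D$ with probability $1/D$ and $S=0$ otherwise, and let $H=\sqrt D\to\infty$. Then $P_o^{(1)}\to1/2$, the fraction of time the server is busy. Now keep each arrival with probability $\epsilon$ and feed the kept packets to M/GI/1/1. The first factor equals $2\epsilon/(1+\epsilon)$ and $P_o\to\epsilon/(1+\epsilon)$. This is twice the bound, for every $\epsilon\in(0,1]$.

Non-preemption is also needed. For Pareto service, $P_o^{(1)}\ge\bar F(H)$ decays at most polynomially in $H$. If every arrival preempts, each interval of a suitable fixed length contains an arrival and its delivery with probability bounded below, whatever the past. So $P_o$ then decays exponentially.

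## IV. M/GI/1/2\* Queue

**Theorem 3.** *For every service distribution and threshold, $P_o^{(2)}\le\frac32P_o^{(1)}$. Hence every admissible policy has $P_o\ge\frac49\big(P_o^{(2)}\big)^2$. As $p_2=P_o^{(2)}\to0$, uniformly over service distributions, thresholds and admissible policies,*

$$
P_o\ge(1-e^{-1}-o(1))\,p_2^2\ln^2(1/p_2).
$$

*Proof.* Let $G_2$ be the function $G$ of M/GI/1/2\*. At a stationary time $t$, the residual service time $R_2$ has density $r_2\bar F$ on $(0,\infty)$. It is independent of the time $X$ to the next arrival. If $V(t)>u$, then either $\max(X,R_2)>u$, or $0<R_2<X\le u$ and a buffered packet starts at $t+R_2$ a service longer than $u-R_2$. Hence, for $u\ge0$,

$$
G_2(u)\le e^{-u}+(1-e^{-u})r_2f(u)+r_2\int_0^u(e^{-x}-e^{-u})\bar F(x)\bar F(u-x)\,dx.\tag{15}
$$

Let $\sigma=\mathbb E[S\wedge u]$. Since $1-r_2f(u)\le r_2(1+\sigma)$, the first two terms sum to at most $r_2(f(u)+(1+\sigma)e^{-u})$. By $\bar F(x)\le1$ and (4), the integral is at most $m(u)-(1+\sigma)e^{-u}$. Thus $G_2\le(r_2/r)G_1$. Moreover,

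$$
\frac{r_2}r\le\frac{1+\rho}{\rho+e^{-\rho}}<\frac32,
$$

because $\rho+3e^{-\rho}\ge1+\ln3>2$. Lemma 1 and Theorem 1 give the first two claims.

For the last claim, take a sequence with $p_2\to0$ and $P_o\le p_2^2\ln^2(1/p_2)$. With $p=P_o^{(1)}$, the first claim and Theorem 1 give $\frac23p_2\le p\le p_2\ln(1/p_2)$. So $L=\ln(1/p)\sim\ln(1/p_2)$ and Lemma 3 applies.

By (6), the first two terms of (15) sum to at most $\frac32G(u)$. Averaging over $u=H-S'$ gives

$$
p_2\le\tfrac32P_o+r_2\,\mathbb E[\bar F(X);\mathcal E].
$$

The term $\frac32P_o$ is $o(p_2)$. By (13), so is the contribution of $\max(S,S')>D$. On the rest of $\mathcal E$ we have $X>h$. Since $r_2\le1/\rho$ and $\bar F(h)\le\min\{1,\rho/h\}$,

$$
(1-o(1))\,p_2\le r_2\bar F(h)\Lambda\le\frac{\Lambda}{\max\{\rho,h\}} .
$$

Therefore $\Lambda^2/(2+\rho)\ge(1-o(1))p_2^2L$. Insert this in (14) and use $\theta(q)\ge1-e^{-1}$. ∎

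## V. M/GI/1/2\* Queue with Holding

We now show that Theorems 2 and 3 are sharp. Let $q\in(0,1]$, $h>0$ and $D\ge h+1/q$. Let $S=D$ with probability $q$ and $S=0$ otherwise, and let $H=2D+h$.

The *holding policy* combines a packet deadline [7] with waiting before serving [9], and makes both depend on the state. An arrival to a busy server replaces the buffered packet. An arrival to an idle server is served at once, and the buffer is emptied. Suppose service $i$ ends with a packet in the buffer. That packet has age $Y_i$, and the packet just delivered had waited for time $W_i$.

1. If $Y_i\le h$, hold the packet for time $\tau_i=(h-\max\{Y_i,W_i\})^+$ and then serve it, unless a new packet arrives first.
2. If $h<Y_i\le h+1/q$ and $W_i\ge h$, serve it at once.
3. Otherwise, drop it.

**Theorem 4.** *The holding policy is admissible and has $P_s\le P_s^{(1)}$. For $x\ge0$ it satisfies $P_o(H+x)\le\tilde q\,\Gamma e^{-x}$, where $\tilde q=q+(1-q)e^{-D}$ and*

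$$
\Gamma=e^{-D-h}+\frac{e^{-2h}}D\Big(1+2h(h+1)e^{-h}+q\,\theta(q)(2+qh)\Big).\tag{16}
$$

*Let $D=h+\sqrt h$ and $h\to\infty$.*

*(a) If $q=h^{-1/2}$, then $p=P_o^{(1)}\to0$ and $P_o\sim2p^2\ln^{3/2}(1/p)$. In the notation of Corollary 1, $a\le(2+o(1))a_1^2\ln^{3/2}(1/a_1)$.*

*(b) If $q=1$, then $p_2=P_o^{(2)}\to0$ and $P_o\sim(1-e^{-1})p_2^2\ln^2(1/p_2)$.*

*Proof.* Every arrival to an idle server triggers a service, so $p_d\ge r$. A served packet waits at most $D$, so no delivered packet is stale and $P_s\le P_s^{(1)}$. The policy always serves the newest packet. It regenerates when $W_i=0$, which happens at each step with probability at least $e^{-D}$.

First, we bound the waiting times. Given $\mathcal F_i$, the age of the packet buffered at $d_i$ has defective density $qe^{-y}$ on $(0,D)$. We have $W_{i+1}=0$ unless this packet is served. Under rule 1 it is served with probability $e^{-\tau_i}$, at age $y+\tau_i$. So rule 1 contributes $q\int_0^he^{-y}e^{-\tau_i}e^{y+\tau_i}dy=qh$ to $\mathbb E[e^{W_{i+1}}\mid\mathcal F_i]$. Rule 2 contributes at most 1. Hence $\mathbb E\,e^{W_i}\le2+qh$ for all $i$.

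Also $\Pr\{W_{i+1}>0\mid\mathcal F_i\}\le(h+e^{W_i})e^{-h}$. This is trivial if $W_i\ge h$, and otherwise follows from $e^{-\tau_i}\le e^{y-h}+e^{W_i-h}$. Thus $\Pr\{W_i>0\}\le2(h+1)e^{-h}$. If $W_i=0$, then $W_{i+1}\in\{0,h\}$. Therefore, for all $i$,

$$
\mathbb E[e^{W_i};W_i<h]\le1+2h(h+1)e^{-h},\qquad \mathbb E[e^{W_i};W_i\ge h]\le2+qh.\tag{17}
$$

Next, we count the time with $U>v$, where $v=D+h+x$. There is none during a hold under rule 1, or during a service with $W_i\le h$. In an idle period that begins with an empty buffer, $U(t)=t-A(t)$. Such periods contribute a time fraction of at most $e^{-v}$. Two sources remain:

- A service started under rule 2 contributes mean time at most $q(Y_i-h-x)^+$.
- An idle period under rule 3 contributes mean time at most $e^{W_i-h-x}$.

Given $\mathcal F_i$, their expected total is at most $qe^{W_i-2h-x}$ if $W_i<h$. If $W_i\ge h$, it is at most

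$$
qe^{-h}\Big(e^{-x}\,\mathbb E[qX;X\le1/q]+e^{-1/q}e^{W_i-h-x}\Big)\le q\,e^{W_i-2h-x}\,\mathbb E[qX\wedge1],
$$

and $\mathbb E[qX\wedge1]=q\theta(q)$. Services start at rate at most $1/(qD)$. With (17) this gives $G(D+h+x)\le\Gamma e^{-x}$, and Lemma 1 gives the bound on $P_o(H+x)$.

Finally, (5) gives

$$
P_o^{(1)}(H+x)=\frac{\tilde q^{\,2}e^{-h-x}}{1+qD}.\tag{18}
$$

In case (a), $a_1=p\sim h^{-3/2}e^{-h}$, while $P_o$ and $a$ are at most $\tilde q\Gamma\sim2h^{-3/2}e^{-2h}$. Theorem 2 gives the matching lower bound on $P_o$.

In case (b), $P_o\le\Gamma\sim(1-e^{-1})e^{-2h}$. In M/GI/1/2\*, the waiting time of a served packet has density $e^{-y}$ on $(0,D)$, so

$$
p_2=G_2(D+h)\ge r_2\int_h^D(y-h)e^{-y}dy.\tag{19}
$$

The right side is asymptotic to $e^{-h}/h$. Also $p_2\le\frac32P_o^{(1)}\le e^{-h}$ for large $h$. Hence $p_2^2\ln^2(1/p_2)\ge(1-o(1))e^{-2h}$, and Theorem 3 gives the matching lower bound on $P_o$. ∎

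## VI. Numerical Results

The table evaluates (18), (19), (16) and (10) for $\lambda=1$ and constant service time $D=20$. The entries are overage probabilities.

| $H$ | M/GI/1/1 | M/GI/1/2\* | Holding policy | Any admissible policy |
|---|---|---|---|---|
| 45 | $3.2\times10^{-4}$ | $\ge3.3\times10^{-4}$ | $\le1.4\times10^{-5}$ | $\ge1.0\times10^{-7}$ |
| 50 | $2.2\times10^{-6}$ | $\ge2.2\times10^{-6}$ | $\le8.9\times10^{-10}$ | $\ge4.6\times10^{-12}$ |
| 55 | $1.5\times10^{-8}$ | $\ge1.4\times10^{-8}$ | $\le5.6\times10^{-14}$ | $\ge2.1\times10^{-16}$ |

At $H=50$, the holding policy improves on both queues by more than three orders of magnitude. It uses one buffer place and produces no more stale updates than M/GI/1/1.

## VII. Conclusion

With Poisson arrivals and iid service times not known in advance, a non-preemptive policy that delivers as many packets as M/GI/1/1 can at best square its overage probability. We found the exact logarithmic correction and its constant for both M/GI/1/1 and M/GI/1/2\*. These bounds are sharp over all instances, and for a fixed service distribution the attainable gain may be much smaller. For the average overage relative to M/GI/1/1, we determined the order of the best bound, but placed its constant only between 1 and 2.

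## Appendix

### A. The Cost of One Decision

**Lemma 4.** *Let $u>0$, $0\le s_0\le D\le u$ and $0\le w\le u-D$. Put $\hat S=S\wedge D$, $q=\Pr\{S\ge s_0\}$ and $\mu=\mathbb E[e^{\hat S-u};S\ge s_0]$, and suppose $q>0$. On the event $\{W_i\ge w\}$,*

$$
\mathbb E[C_i\mid\mathcal F_i]\ge\theta(q)\,(e^w\mu^2-e^{-u}).
$$

*Proof.* Let $\psi$ be non-decreasing and $q$-Lipschitz, with $\psi(0)=0$. We claim that

$$
\mathbb E[\psi(X)\wedge1]\ge\theta(q)\,\mathbb E\psi(X).\tag{20}
$$

This is trivial unless $\psi(y)=1$ for some $y$, necessarily with $y\ge1/q$. In that case $\mathbb E(\psi(X)-1)^+\le qe^{-y}$. Also $\psi(x)\wedge1\ge\min\{1,q(x-y+1/q)^+\}$, so $\mathbb E[\psi(X)\wedge1]\ge qe^{-y}(e^{1/q}-1)$. These two bounds give (20).

Define $\hat b(y)=\int_0^{y\wedge u}\Pr\{\hat S>u-x,\ S\ge s_0\}\,dx$. Then $\hat b\le b$ and $\hat b$ is $q$-Lipschitz. As in (9), $\mathbb E\,\hat b(X\wedge s)\ge\mu-e^{-s}$ for $0\le s\le u$. Take $s=w+(S_i\wedge D)$. By (8), $C_i\ge e^{s-u}\min\{1,\hat b(X\wedge s)\}$. Applying (20) to $\psi(x)=\hat b(x\wedge s)$ gives

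$$
\mathbb E[C_i\mid\mathcal F_i,S_i]\ge\theta(q)(e^{s-u}\mu-e^{-u}).
$$

Average over $S_i$. ∎

### B. Proof of Lemma 3

All inequalities below hold for large $L$.

*1) Choice of $D$ and $q$.* Put $\delta=L^{-4}$ and choose $D$ with $\Pr\{S>D\}\le\delta\le\Pr\{S\ge D\}$. By (5), the Cauchy–Schwarz inequality, Theorem 1 and Lemma 1,

$$
r\Pr\{\mathcal E,S'>D\}\le\mathbb E[G_1(H-S');S'>D]\le\sqrt{\delta\,\mathbb E\,G(H-S')}\le\sqrt{\delta P_o}.
$$

Symmetry in $S$ and $S'$ gives (13). With (12), $r\Lambda\sim r\Pr\{\mathcal E\}\sim p$.

Apply Lemma 4 with $s_0=w=0$ and with $u$ in place of $D$. Together with (6) and (7), it gives $G(u)\ge r\,m(u)^2/3$, which also holds trivially for $u\le0$. By Lemma 1 and Jensen's inequality, $P_o\ge r\Pr\{\mathcal E\}^2/3\sim p^2/(3r)$. Hence $r\ge L^{-3}$.

Now use the three bounds

$$
p\ge r\Pr\{\mathcal E\}\ge r\delta^2e^{-h^+},\qquad \Lambda\le e^{-h},\qquad P_o\ge\delta\,G(D+h)\ge\delta e^{-D-h}.
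$$

The first two give $h=L+O(\ln L)$. The third, which follows from (6), then gives $D\ge L-O(\ln L)$.

Put $K=\sqrt L$ and call a service *long* if it lasts at least $D-K$. Write $\hat S=S\wedge D$, and define

$$
q=\Pr\{S\text{ long}\},\qquad M=\mathbb E[e^{\hat S-D};S\text{ long}].
$$

Then $\delta\le M\le q$ and $\rho\ge q(D-K)\ge(1-o(1))qL$. Moreover,

$$
\Lambda\le e^{-h}(M+e^{-K})^2=(1+o(1))M^2e^{-h}.\tag{21}
$$

*2) One decision.* Fix $u=D+k$ with $h\le k\le h+K$. All estimates are uniform in $k$. Put $\mu=Me^{-k}$ and $y_0=k+1/L$. From the definition of $b$,

$$
b(y_0)\ge L^{-5},\qquad b(k+v)\ge q(v-K)\quad(K\le v\le D).\tag{22}
$$

Suppose that $Y_i\ge y_0$. If $\tau_i\le k-K$, then $C_i\ge e^{K-k}L^{-5}\ge e^{-k}\ge e^{\hat S_i-u}$. If $\tau_i>k-K$, then $b(Y_i+\tau_i)\ge qL/2$ by (22), and $z_i\le u-\hat S_i$. In both cases,

$$
C_i\ge\min\{1,qL/2\}\,e^{\hat S_i-u}.
$$

If $S_i\ge y_0$, the event $Y_i\ge y_0$ has conditional probability $e^{-y_0}$. If $S_i<y_0$, then $e^{\hat S_i-u}e^{-y_0}\le e^{-u}$. Since $\mathbb E\,e^{\hat S-u}\ge\mu$ and $e^{-k}\ge\mu/q$, we obtain

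$$
\mathbb E[C_i\mid\mathcal F_i]\ge c_1-e^{-u},\qquad c_1=e^{-1/L}\mu^2\min\{1/q,L/2\}.
$$

If $K\le W_i\le y_0$, Lemma 4 with $s_0=D-K$ and $w=W_i\wedge k$ gives the lower bound $\theta(q)\mu^2e^{W_i-1/L}-e^{-u}$. In this range $c_1\le\theta(q)\mu^2e^{W_i}/L$. Define

$$
\phi(w)=e^w\,\mathbf 1\{K\le w\le y_0\},\qquad c_2=(1-2/L)\,\theta(q)\mu^2 .
$$

Then, for every value of $W_i$,

$$
\mathbb E[C_i\mid\mathcal F_i]\ge c_1-e^{-u}+c_2\,\phi(W_i).\tag{23}
$$

*3) Two decisions.* We show that no policy can cheaply avoid the last term of (23). Set $\phi(W_{i+1})=0$ if there is no service $i+1$. Put $y_1=(k\wedge D)-2K$, so that $y_1-K\sim L$. Suppose that service $i$ is long and $K\le Y_i\le y_1$.

- If $Y_i+\tau_i\le y_0$, then $W_{i+1}=Y_i+\tau_i$ with probability at least $e^{-\tau_i}$. So $\mathbb E[\phi(W_{i+1})\mid\mathcal H_i]\ge e^{Y_i}$.
- Otherwise, (22) and $z_i\le k+K$ give $C_i\ge e^{-k-K}L^{-5}\ge Le^{-k-2K}\ge Lc_2e^{Y_i}$.

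Given that service $i$ is long, $Y_i$ has density $e^{-y}$ on $[K,y_1]$. Therefore

$$
\mathbb E\big[C_i/L+c_2\,\phi(W_{i+1})\mid\mathcal F_i\big]\ge c_2\,q\,(y_1-K).\tag{24}
$$

Add (23) and (24), sum over $i\le N(T)$ and take expectations. The bounded terms $\phi$ telescope. By (7) and $p_d\ge r$,

$$
(1+1/L)\,G(u)\ge r\big(c_1+c_2q(y_1-K)-e^{-u}\big).
$$

Since $e^{-u}\le G(u)$ and $r/(1+r)=1/(2+\rho)$,

$$
G(D+k)\ge(1-o(1))\frac{M^2e^{-2k}}{2+\rho}\Big(\min\Big\{\frac1q,\frac L2\Big\}+q\,\theta(q)L\Big).\tag{25}
$$

*4) Averaging over the last service.* By Lemma 1 and the monotonicity of $G$, we have $P_o\ge\mathbb E[G(H-\hat S);S\text{ long}]$. For long $S$, $H-\hat S=D+k$ with $k=h+D-\hat S\in[h,h+K]$. By the Cauchy–Schwarz inequality, $\mathbb E[e^{-2k};S\text{ long}]\ge e^{-2h}M^2/q$. Combining this with (25) and (21) gives (14). ∎
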